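# CHAINS OF NEWTON PROCESSES FOR ALGEBRAIC EQUATIONS: ONE PROCESS PER PARAMETER, UP TO A LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider polynomial equations in one complex unknown whose coefficients are rational functions of $n$ complex parameters. A chain is a finite sequence of one-point rational iterative processes, each run to its limit. Their starting values and iteration functions may depend rationally on the parameters and on the earlier limits. We prove that, for every such equation, a chain of at most $n+\lceil\log_2(2n+1)\rceil+1$ Newton processes finds all roots for almost every parameter value. For some equations every chain that does so has at least $n$ processes. For the general polynomial of degree $d\ge5$, the least length lies between $\lfloor d/2\rfloor$ and $d-2+\lceil\log_2(2d-5)\rceil$. If the length is unrestricted, exactly two levels of nested limits are needed. In particular, the sextic, which no Doyle-McMullen tower solves, becomes solvable almost everywhere by iteration once starting values are prescribed.

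**MSC 2010.** 65H04, 65H05, 37F10, 12F10.

**Key words.** Newton-Kantorovich method, starting point, general convergence, tower of algorithms, radicals.

## 1. INTRODUCTION

Our subject is the iterative solution of the equation

$$P_v(z)=0\qquad(v\in V).\tag{1}$$

Here $V$ is an irreducible complex affine variety of dimension $n\ge1$, $K=\mathbb C(V)$, and $P\in K[z]$ is monic with distinct roots. For the *general polynomial* of degree $d$, the parameters are the coefficients themselves.

Argyros and Khattri [1], following Uko and Ossa [16], split an operator as $P=F+G$ and study the intermediate Newton-Kantorovich method (INKM)

$$x_{\nu+1}=x_\nu-\big(F'(x_\nu)+G'(x_0)\big)^{-1}P(x_\nu).\tag{2}$$

Their aim is to enlarge the set of starting points from which convergence is guaranteed. Every semilocal result of this kind leaves open how such a point is to be obtained. We ask whether iteration itself can supply one for almost every equation, and at what cost.

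For iteration functions that do not involve the starting point, the known answers are negative. McMullen [10] proved that no rational iteration converges to a root for an open dense set of polynomials and starting points when $d\ge4$. Doyle and McMullen [4] proved that towers of such iterations solve the quintic, but not the general polynomial of any degree $d\ge6$. Positive results use more: complex conjugation [14], a search over many starting points for normalized polynomials [7], or branching instructions and a fixed error tolerance [15, 17].

Neither impossibility theorem covers (2), because its iteration function contains $x_0$. This suggests a model in which the starting point is part of the method.

A *formula* is a quotient of two polynomials with complex coefficients, evaluated by substitution. A *chain of length* $m$ consists of formulas $a_j,T_j$ $(1\le j\le m)$. For an input $v$, its $j$-th *process* is

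$$z_0=a_j(v,y_1,\dots,y_{j-1}),\quad z_{\nu+1}=T_j(v,y_1,\dots,y_{j-1};z_\nu),\quad y_j=\lim_{\nu\to\infty}z_\nu.\tag{3}$$

The chain *converges* at $v$ if no denominator vanishes and all the limits exist in $\mathbb C$. It *finds a root* (or *all roots*) if, for Lebesgue almost every $v$, it converges and fixed formulas in $v,y_1,\dots,y_m$ return a root (or all roots) of $P_v$. It has *one level* if no process involves an earlier limit, and *two levels* if only the last one does.

In a tower of [4], each stage must converge on all branches of the earlier outputs. In a chain only the branches actually produced matter. For instance, Newton's method for $z^2-t$, started at $1$, never returns a root with $\operatorname{Re}z<0$.

Let $m^*(n)$ be the least length that suffices to find all roots of every equation (1) with $\dim V=n$. Let $m(d)$ be the least length of a chain that finds a root of the general polynomial of degree $d$. We prove

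$$n\le m^*(n)\le n+\lceil\log_2(2n+1)\rceil+1,\tag{4}$$

$$\lfloor d/2\rfloor\le m(d)\le d-2+\lceil\log_2(2d-5)\rceil\qquad(d\ge5).\tag{5}$$

Thus $m^*(n)/n\to1$. The upper bounds use only Newton's method, and the lower bounds hold for arbitrary rational processes.

The main idea is to make each radical do two jobs. It removes ramification, and its starting value confines the computed branch to a set on which prescribed *continuous* functions are almost rational. Removing ramification by radicals goes back to Abhyankar; compare [9, 12]. The approximation argument is a variant of the Cauchy-Green method [5]. The use of covers by sets on which a root can be selected comes from [15, 17]. The lower bounds rest on theorems of McMullen [10] and DeMarco [3], and on the subgroup $(\mathbb Z/2)^{\lfloor d/2\rfloor}$ of $S_d$, which Buhler and Reichstein [2] used for essential dimension.

Section 2 constructs the chains, Section 3 proves the lower bounds, and Section 4 gives examples to which the earlier results do not apply.

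## 2. CONVERGENCE ANALYSIS OF CHAINS OF NEWTON PROCESSES

We begin with two standard facts.

First, let $N\ge2$. The critical points of the Newton map of $z^N-1$ are the roots and, if $N>2$, the point $0$, which is mapped to the repelling fixed point $\infty$. Hence the basins of the roots fill the Fatou set, and the Julia set is a closed null set [11, Theorem 3.9].

Second, Newton's method for $z^2-1$, started at $R$ with $\operatorname{Re}R\ne0$, converges to the sign of $\operatorname{Re}R$. We call this process a *test* of $R$. Later formulas may depend arbitrarily on the outcomes $y_l=\pm1$ of finitely many tests. Indeed, the choice of $A_\sigma/B_\sigma$ for the outcome $\sigma$ is the single formula

$$\frac{\sum_\sigma e_\sigma A_\sigma}{\sum_\sigma e_\sigma B_\sigma},\qquad e_\sigma=\prod_l\frac{1+\sigma_ly_l}{2}.\tag{6}$$

**LEMMA 2.1.** *Let $N\ge2$ and $\varepsilon>0$, and let finitely many continuous functions $\varphi:\mathbb P^1\to\mathbb C$ be given. There exist a rational function $a$ and a compact set $C\subset\mathbb P^1$ such that:*

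(a) *for $t$ outside a closed null set, Newton's method for $z^N-t$, started at $a(t)$, converges to a root that lies in $C$;*

(b) *on $C$, each $\varphi$ is within $\varepsilon$ of a rational function with no poles in $C$.*

*Proof.* We may assume that each $\varphi$ is smooth, and constant near $0$ and near $\infty$. The Cauchy-Green formula gives

$$\varphi(w)=\varphi(\infty)+\int\frac{d\mu(\zeta)}{w-\zeta},$$

where $\mu$ has bounded density and is supported in a fixed compact annulus in $\mathbb C\setminus\{0\}$.

Consider the squares $Q$ of a grid of small mesh $\delta$ that meet this annulus. Put $\rho=\delta^{3/2}$ and $\omega=e^{2\pi i/N}$. Choose points $\zeta_Q\in Q$, one after another, so that all the closed discs of radius $\rho$ about the points $\omega^l\zeta_Q$ $(0\le l<N)$ are disjoint. This is possible because the earlier choices exclude from $Q$ only a bounded number of discs of radius $2\rho$, of total area $O(\delta^3)$. Let $U$ be the union of the open discs $|w-\zeta_Q|<\rho$, and let $C=\mathbb P^1\setminus U$.

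For $w\in C$, compare $\varphi(w)$ with

$$\varphi(\infty)+\sum_Q\frac{\mu(Q)}{w-\zeta_Q}.$$

The squares within $3\delta$ of $w$ contribute $O(\delta+\delta^2/\rho)$ to the difference. On the other squares the kernels differ by $O(\delta|w-\zeta|^{-2})$, so these contribute $O(\delta\log(1/\delta))$. This proves (b) for small $\delta$.

The map $w\mapsto w^N$ is injective near $\overline U$. By Runge's theorem there is a rational function $a$ such that $a(w^N)/w$ lies in the basin of $\omega$, for the Newton map of $z^N-1$, whenever $w\in\overline U$.

Dividing by $w$ turns Newton's method for $z^N-w^N$ into that for $z^N-1$, started at $a(w^N)/w$. This function of $w$ is nonconstant, since it is nonzero and is divided by $\omega$ when $w$ is multiplied by $\omega$. Hence the method converges for $t$ outside a closed null set. If its limit $y$ belonged to $U$, then $t=y^N$, and the choice of $a$ would make the limit $\omega y\ne y$. This proves (a). □

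Let $L$ be the splitting field of $P$ over $K$, and put $e=[L:K]$. If $e=1$, no iteration is needed, so assume that $e\ge2$.

**LEMMA 2.2.** *There exist a smooth projective model $\overline V$ of $K$, a finite partition of $\overline V$ into locally closed strata, elements $g_1,\dots,g_n\in K$, and integers $N_j\ge2$ with the following properties. Put $K_0=K$ and $K_j=K_{j-1}(g_j^{1/N_j})$. Let $X_j$ and $Y$ be the normalizations of $\overline V$ in $K_j$ and $LK_n$. Then:*

(a) *$[K_j:K_{j-1}]=N_j$;*

(b) *the group $\Gamma=\operatorname{Gal}(LK_n/K_n)$ acts freely on $Y$;*

(c) *for each stratum $S$, there are at least $\dim S$ indices $j$ for which $\operatorname{Gal}(K_j/K_{j-1})$ acts freely on the part of $X_j$ over $S$.*

*Proof.* By resolution of singularities, choose $\overline V$ so that $L/K$ is unramified outside a simple normal crossing divisor $D_1+\dots+D_s$. All square minors of the $n\times s$ matrix $(i^j)$ are nonzero, since they are generalized Vandermonde determinants. Let $\Delta$ be the product of their absolute values, and put

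$$N_j=e\Delta^{n+1-j}\qquad(1\le j\le n+1).$$

Choose a very ample divisor $A$ such that every $A-\sum_i i^jD_i$ is very ample. By Bertini's theorem, general members $E_j\in|A-\sum_i i^jD_i|$ and $E_j'\in|A|$ form, together with the $D_i$, a simple normal crossing divisor $\Sigma$. Choose $g_j$ with

$$\operatorname{div}g_j=\sum_i i^jD_i+E_j-E_j'.\tag{7}$$

A stratum consists of the points that lie on a given collection of the divisors $D_i,E_j,E_j'$ and on no others.

The function $g_j$ has a simple zero along $E_j$, where $K_{j-1}/K$ is unramified. This gives (a).

Fix a point $b$ of a stratum $S$. Put $I=\{i:b\in D_i\}$ and $J=\{j:b\notin E_j\cup E_j'\}$. At least $|I|+n-|J|$ of the divisors pass through $b$, so

$$|J|-|I|\ge\dim S\ge0.\tag{8}$$

Let $\Lambda$ be the local fundamental group of $\overline V\setminus\Sigma$ at $b$. It is freely generated, as an abelian group, by loops about these divisors. In a normal Galois cover that is unramified outside $\Sigma$, the stabilizers of the points over $b$ are the conjugates of the image of $\Lambda$. Let $\Lambda_j\subset\Lambda$ be the subgroup that acts trivially on $K_j$.

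Let $j^*$ be the $|I|$-th smallest element of $J$, with $j^*=0$ if $I$ is empty. Take a loop in $\Lambda_{j^*}$, with winding numbers $\alpha_i$ about the $D_i$. By (7),

$$\sum_{i\in I}i^j\alpha_i\equiv0\pmod{N_{j^*}}\qquad(j\in J,\ j\le j^*).$$

Cramer's rule shows that $N_{j^*}$ divides $\Delta\alpha_i$. Hence $N_{j^*+1}$ divides every $\alpha_i$.

The loop therefore fixes $g_j^{1/N_j}$ for every $j\in J$ with $j>j^*$. So $\Lambda_j=\Lambda_{j-1}$ for these $|J|-|I|$ indices, and (c) follows from (8). Finally, $e$ divides every $\alpha_i$, and $L$ is unramified along the $E_j$ and $E_j'$. So the loop acts trivially on $L$. Thus $\Lambda_n$ acts trivially on $LK_n$, which is (b). □

Write $X=X_n$. By (b), $Y\to X$ is a covering map of compact spaces.

**LEMMA 2.3.** *There exist sections $\sigma_j,\sigma_j'$ of a line bundle on $X$ such that the functions $h_j=\sigma_j/\sigma_j'$ satisfy*

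$$K_j=K_{j-1}(h_j),\qquad h_j^{N_j}\in K_{j-1},\tag{9}$$

*and such that, for every $c=([c_j:c_j'])_{j\le n}\in(\mathbb P^1)^n$, the following set is finite:*

$$Z_c=\{x\in X:\ c_j'\sigma_j(x)=c_j\sigma_j'(x)\text{ for all }j\}.$$

*Proof.* Pull back a high power of an ample bundle on $\overline V$ to the $X_j$. These pullbacks are ample, because the maps are finite. Let $W_j'$ be the space of sections on $X_{j-1}$. Let $W_j$ be the space of sections on $X_j$ that transform under $\operatorname{Gal}(K_j/K_{j-1})$ as $g_j^{1/N_j}$ does. Any nonzero $\sigma_j\in W_j$ and $\sigma_j'\in W_j'$ satisfy (9).

Call $j$ *free* for a stratum $S$ if it has the property in Lemma 2.2(c). Let $X_S\subset X$ be the preimage of $S$. If the power is high enough and $j$ is free for $S$, then both $W_j$ and $W_j'$ take arbitrary values at any $n+1$ points of $X_S$ with distinct images in $\overline V$. For $W_j$, interpolate equivariant values on the orbits and project onto the eigenspace.

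We choose the pairs $(\sigma_j,\sigma_j')$ in succession. Let $Z^j_c$ be defined by the first $j$ equations. Let $j$ be free for $S$, and consider the constructible set of triples $(c,\sigma_j,\sigma_j')$ for which

$$\dim(Z^j_c\cap X_S)\ge\max\{1,\dim(Z^{j-1}_c\cap X_S)\}.\tag{10}$$

For fixed $c$, (10) forces $c_j'\sigma_j-c_j\sigma_j'$ to vanish on one of the finitely many positive-dimensional components of $Z_c^{j-1}\cap X_S$. This imposes at least $n+1$ independent linear conditions on the pair. Since $c$ varies in dimension $n$, a general pair satisfies (10) for no $c$.

With general pairs, the dimension therefore drops at every free index for as long as it is positive. There are at least $\dim S=\dim X_S$ free indices, so $Z_c\cap X_S$ is finite. □

Put $\gamma=|\Gamma|$. For $\theta\in(0,1/2)$, call $u\in LK_n$ *$\theta$-good* at $x\in X$ if it is regular on the fibre of $Y$ over $x$ and its values there can be numbered so that

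$$|u_1-1|<\theta,\qquad|u_l|<\theta\quad(2\le l\le\gamma).\tag{11}$$

**LEMMA 2.4.** *For all sufficiently small $\theta>0$, the following assertions hold.*

(a) *Let $Z\subset X$ be finite, and fix an ample bundle on $Y$. There are sections $p,q$ of a power of this bundle and a neighborhood $O$ of $Z$ such that $q$ has no zero over $O$ and $p/q$ is $\theta$-good at every point of $O$.*

(b) *Let $u$ be $2\theta$-good at some point, and put $Q(z)=\prod_{\tau\in\Gamma}(z-\tau u)\in K_n[z]$. There is a proper subvariety of $X$ outside which the following holds. Wherever $u$ is $2\theta$-good, Newton's method for $Q$, started at $1$, satisfies Kantorovich's hypothesis and converges to $u_1$. Moreover, fixed polynomials over $K_n$, evaluated at $u_1$, give all roots of $P$.*

*Proof.* (a) Interpolate so that $q\ne0$ over $Z$, and $p/q$ equals $1$ at one point of each fibre and $0$ at the others. Since $Y\to X$ is a covering, (11) persists near $Z$.

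(b) As $\theta\to0$, the polynomial $\prod_l(z-u_l)$ tends to $z^{\gamma-1}(z-1)$, which has a simple root at $1$. Thus $\eta=|Q(1)/Q'(1)|$ tends to zero, while $M=\max_{|z-1|\le1}|Q''(z)/Q'(1)|$ stays bounded. Eventually $M\eta\le1/2$ and $\eta<1/4$. Kantorovich's theorem [8] then gives convergence to a root within $2\eta$ of $1$, which must be $u_1$.

By (11), no nontrivial element of $\Gamma$ fixes $u$. Hence $LK_n=K_n(u)$, and every root of $P$ is a polynomial in $u$ over $K_n$. Evaluate these identities at the point of the fibre where $u=u_1$. □

We can now prove the main result.

**THEOREM 2.5.** *Let $V$ be an irreducible complex affine variety of dimension $n\ge1$, and let $P\in\mathbb C(V)[z]$ be monic with distinct roots. Put $\ell=\lceil\log_2(2n+1)\rceil$. Then:*

(a) *there is a chain of at most $n+\ell+1$ Newton processes that finds all roots of $P_v$ for every $v$ outside a closed null set;*

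(b) *there is also a chain of Newton processes with at most two levels, in general longer, that does the same.*

*In both chains, every process but the last extracts a radical. The last is applied to an auxiliary polynomial and satisfies Kantorovich's hypothesis.*

*Proof.* Fix $\theta$ as in Lemma 2.4.

(a) *Step 1: a colored partition of unity.* For each $c\in(\mathbb P^1)^n$, apply Lemma 2.4(a) to $Z_c$. Since $X$ is compact, the resulting open set contains $Z_{c'}$ for all $c'$ in a neighborhood $O_c$ of $c$.

Take a triangulation of the real $2n$-dimensional manifold $(\mathbb P^1)^n$ so fine that every closed vertex star of its barycentric subdivision lies in some $O_c$. Let $\chi_\beta$ be the barycentric coordinate of a vertex $\beta$ of the subdivision. Give $\beta$ the color $i\in\{0,\dots,2n\}$ if it is the barycenter of an $i$-dimensional face. At each point, at most one $\chi_\beta$ of each color is nonzero. Let $\chi^i$ be the sum of the $\chi_\beta$ of color $i$. Then

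$$\max_i\chi^i\ge2\kappa,\qquad\kappa=\frac1{4n+2}.\tag{12}$$

Each $\beta$ comes with sections $p_\beta,q_\beta$. Over the compact set $\bigcup_{c\in\operatorname{supp}\chi_\beta}Z_c$, the section $q_\beta$ has no zero and $p_\beta/q_\beta$ is $\theta$-good. Multiplying each pair by a power of its own $q_\beta$, we may assume that all are sections of one bundle.

In a Hermitian metric all these sections are bounded, and $q_\beta$ is bounded below over the compact set just mentioned. Hence there is $\varepsilon\in(0,\kappa/\ell)$ with the following property. If $x\in Z_c$, $\chi^i(c)\ge\kappa$, and $|\lambda_\beta-\chi_\beta(c)|\le\varepsilon$ for all $\beta$ of color $i$, then

$$\frac{\sum\lambda_\beta p_\beta}{\sum\lambda_\beta q_\beta}\quad\text{is }2\theta\text{-good at }x,\tag{13}$$

where the sums run over the vertices of color $i$. Indeed, exactly one of these $\chi_\beta(c)$ is nonzero, and it is at least $\kappa$.

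*Step 2: the starting values.* Consider the functions $\chi_\beta$ and

$$\psi_{A,B}=\max_{i\in A}\chi^i-\max_{i\in B}\chi^i,$$

where $A,B$ are disjoint nonempty sets of colors. By the Stone-Weierstrass theorem, each is within $\varepsilon/2$ of a finite sum of products $\varphi_1(c_1)\cdots\varphi_n(c_n)$ of continuous functions.

For each $j$, apply Lemma 2.1 with $N=N_j$, and a sufficiently small tolerance, to all the functions $\varphi_j$ that occur. We obtain starting functions $a_j$ and compact sets $C_j$. We also obtain rational functions $\widetilde\chi_\beta,\widetilde\psi_{A,B}$ that are regular on $C=C_1\times\dots\times C_n$ and differ there from $\chi_\beta,\psi_{A,B}$ by less than $\varepsilon$. Adding small real constants if necessary, we may assume that no $\widetilde\psi_{A,B}(h_1,\dots,h_n)$ is a purely imaginary constant.

*Step 3: $n$ radicals.* Put $t_j=h_j^{N_j}\in K_{j-1}$. This function is nonconstant, because $K_j\ne K_{j-1}$. The $j$-th process is Newton's method for $z^{N_j}-t_j$, started at $a_j(t_j)$.

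By (9) and Lemma 2.2(a), over a dense Zariski open subset of $V$ the points of $X_j$ are exactly the solutions $(v,y_1,\dots,y_j)$ of the first $j$ of these equations. In particular, $t_j$ is a formula in the earlier data. By Lemma 2.1(a), for $v$ outside a closed null set all $n$ processes converge. Their limits determine a point $x\in X$ over $v$ with

$$y=(y_1,\dots,y_n)=(h_1(x),\dots,h_n(x))\in C,\qquad x\in Z_y.$$

*Step 4: $\ell$ tests.* Start with the set of all $2n+1\le2^\ell$ colors. Split the current set as evenly as possible into $A$ and $B$, and test $\widetilde\psi_{A,B}(y)$. Keep $A$ if the outcome is $1$, and keep $B$ otherwise. If only one color remains, test the constant $1$. By (6), these are legitimate processes.

Each test lowers the maximum of $\chi^i(y)$ over the current set by at most $\varepsilon$. By (12), the color $i$ that remains after $\ell$ tests satisfies $\chi^i(y)\ge\kappa$.

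*Step 5: the last process.* For each color $i$ that can occur, put

$$u^{(i)}=\frac{\sum\widetilde\chi_\beta(h_1,\dots,h_n)\,p_\beta}{\sum\widetilde\chi_\beta(h_1,\dots,h_n)\,q_\beta}\in LK_n,$$

with sums over the vertices of color $i$. By (13), the function belonging to the selected color is $2\theta$-good at $x$. Lemma 2.4(b) and (6) now supply the last process and the output formulas.

We have excluded proper subvarieties, preimages of closed null sets under the nonconstant functions $t_j$, and the zero sets of the real parts of finitely many test functions. Their images in $V$ lie in a closed null set. This proves (a).

(b) For each $b\in\overline V$, apply Lemma 2.4(a) to the finite fibre of $X$ over $b$. This gives a function $u_b$ that is $\theta$-good at all points of $X$ over a neighborhood of $b$. Fix a metric on $\overline V$, and choose $\delta>0$ such that every set of diameter at most $\delta$ lies in one of these neighborhoods.

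For any two distinct points of $\overline V$, some rational function is regular at both and has real parts of opposite signs there. By compactness, finitely many nonconstant functions $R_l\in K$ do this for all pairs at distance at least $\delta$.

On the first level, test all the $R_l$, and run Newton's method for each $z^{N_j}-g_j$ from $1$. These processes involve only $v$. They converge outside a closed null set, since the $R_l$ and $g_j$ are nonconstant. The radicals determine a point $x\in X$ over $v$. All inputs with the same test outcomes lie in a set of diameter at most $\delta$. So the outcomes select a function $u_b$ that is good at $x$, and Lemma 2.4(b) finishes the proof. □

**COROLLARY 2.6.** *For $d\ge5$, a chain of at most $d-2+\lceil\log_2(2d-5)\rceil$ Newton processes finds all roots of almost every monic polynomial of degree $d$.*

*Proof.* Let $L_0\subset L$ be the field generated over $\mathbb C$ by the cross-ratios of the roots. It has transcendence degree $d-3$, and $S_d$ acts faithfully on it when $d\ge5$ (see [2]). Hence $L=K(\vartheta)$ for a primitive element $\vartheta$ of $L_0$ over $L_0^{S_d}\subset K$, and the minimal polynomial of $\vartheta$ stays irreducible over $K$.

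Apply Theorem 2.5(a), with $n=d-3$, to this minimal polynomial. Pull the chain back along the dominant map defined by $L_0^{S_d}\subset K$. Null sets pull back to null sets, and the roots of $P$ are polynomials in $\vartheta$ over $K$. □

**REMARK 2.7.** The last process may be replaced by (INKM), with $F=z^{\gamma-1}(z-1)$, $G=Q-F$ and $x_0=1$. As $\theta\to0$, its iteration function tends to the Newton map of $F$, uniformly near $1$. It is then a contraction of a small disc about $1$.

## 3. LOWER BOUNDS FOR ARBITRARY CHAINS

We use two published theorems on algebraic families of rational maps of degree at least two. A family is *trivial* if all its members are Möbius conjugate.

* **McMullen [10].** Suppose that the periods of the attracting cycles in an irreducible quasi-projective family are bounded. Then the family is trivial or consists of Lattès maps. All cycles of a Lattès map are repelling.
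* **DeMarco [3]** (see also [6]). Let $f_t$ be a nontrivial family over a smooth irreducible quasi-projective curve, and let $a$ be a regular map from the curve to $\mathbb P^1$. If the functions $t\mapsto f_t^\nu(a(t))$ form a normal family, then $f_t^\nu(a(t))\equiv f_t^{\nu'}(a(t))$ for some $\nu\ne\nu'$.

Suppose that $a\in K$ has an infinite orbit under $f\in K(z)$. Let $\phi\in PGL_2(K)$ send $a,f(a),f^2(a)$ to $0,1,\infty$. We call $\widehat f=\phi f\phi^{-1}$ the *normal form* of the pair $(f,a)$.

**LEMMA 3.1.** *Assume that $a$ has an infinite orbit and that $f_v^\nu(a(v))$ converges for almost every $v\in V$. Then the coefficients of $\widehat f$, scaled so that one of them is $1$, generate a field of transcendence degree at most one over $\mathbb C$.*

*Proof.* The maps $\widehat f_v$ contain a dense, smooth, irreducible, locally closed family $W$ of maps of one degree. Suppose that $\dim W\ge2$. It suffices to show that the orbit of $0$ diverges on a subset of $W$ of positive measure.

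Möbius maps with $0\mapsto1\mapsto\infty$ form a curve, so the degree is at least two. The members of $W$ conjugate to a given map $g$ are normal forms of pairs $(g,b)$ with $b\in\mathbb P^1$. They form a set of dimension at most one, so $W$ is nontrivial.

If $W$ consists of Lattès maps, an orbit can converge only by landing on a fixed point. For the orbit of $0$, this happens on a countable union of proper subvarieties, and we are done.

Otherwise, by McMullen's theorem, some member has an attracting cycle of period $r\ge2$. Consider the variety of pairs $(g,z)$, where $g\in W$ and $z$ has exact period $r$ under $g$. It projects to $W$ with finite fibres, and is locally isomorphic to $W$ at an attracting cycle. Choose a point $(g_1,z_1)$ at which the cycle is attracting and the orbit of $0$ is infinite.

The level set of the multiplier through this point has dimension at least one. So it contains an irreducible algebraic curve through the point. After normalizing the curve, we have a nonconstant family $g_t$ whose marked $r$-cycle is attracting *for every* $t$. We claim that some $g_t$ attracts $0$ to an attracting $r$-cycle.

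If this family is trivial, consider the points $b$ for which the normal form of $(g_1,b)$ is one of the $g_t$. They form an infinite constructible set, hence a cofinite subset of $\mathbb P^1$. One of them lies in the basin of the $r$-cycle of $g_1$, which proves the claim.

If the family is nontrivial, DeMarco's theorem shows that the functions $t\mapsto g_t^\nu(0)$ are not normal near some $t_0$. A fixed small disc lies in the basin of the marked cycle for all $t$ near $t_0$. By Montel's theorem, some $g_t^\nu(0)$ lies in this disc, which again proves the claim.

Attraction to an attracting $r$-cycle is an open condition on $W$, and it excludes convergence. □

The later processes of a chain need not converge almost everywhere on the varieties that carry them. We therefore apply Lemma 3.1 on successive fibres. If $V$ is defined over a countable algebraically closed field $k\subset\mathbb C$, call $v$ *generic* over $k$ if it lies on no proper subvariety defined over $k$. Almost every point is generic. Bars below denote algebraic closures in $\mathbb C$.

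**LEMMA 3.2.** *Let $V$ and a chain of length $m$ be defined over $k$. Assume that the chain converges on a set $E\subset V$ of full measure. Then there exist a generic point $v\in E$ and fields $k=k_0\subset k_1\subset\dots\subset k_m$ such that*

$$k_j=\overline{k_{j-1}(t_j)},\qquad t_j\in k_{j-1}(v),\qquad y_j(v)\in k_j(v)\qquad(1\le j\le m).\tag{14}$$

*If the chain has one level, then at each generic $v\in E$ there are $t_j\in k(v)$ with $y_j(v)\in\overline{k(t_j)}(v)$.*

*Proof.* Discard the nongeneric points of $E$, and let $(f,a)$ be the first process. If $a$ has a finite orbit, then the convergent orbit at a generic point is eventually constant. So $y_1$ agrees on $E$ with an element of $k(V)$, and we put $g=0$.

Otherwise, Lemma 3.1 gives $g\in k(V)$ such that the coefficients of $\widehat f$ are algebraic over $k(g)$. For $v\in E$, the point $\phi_v(y_1)$ is the limit of the orbit of $0$ under $\widehat f_v$. It is a fixed point of this map, which is not the identity. Hence it is algebraic over $k(g(v))$. Applied to each process separately, this proves the last assertion.

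For (14), use induction on $m$, allowing $V$ to be a point. The case $m=0$ is immediate. If $g$ is constant, put $V_1=V$ and $t_1=g$. If not, Fubini's theorem gives a value $t_1$ and an irreducible component $V_1$ of the fibre $g=t_1$ in which $E$ has full measure. In either case $V_1$ is defined over $k_1=\overline{k(t_1)}$.

In the case of an infinite orbit, the coefficients of $\widehat f$ are constant on $V_1$. So $\phi_v(y_1)$ is one and the same point of $\mathbb P^1(k_1)$ for all $v\in E\cap V_1$. In both cases, then, $y_1$ agrees on $E\cap V_1$ with a rational function defined over $k_1$.

Substitute this function into the remaining processes and clear denominators. The result is a chain of length $m-1$ on $V_1$, defined over $k_1$ and convergent almost everywhere. The induction hypothesis supplies $v\in E\cap V_1$ and the fields $k_2,\dots,k_m$. Since $t_1=g(v)\in k(v)$, we obtain (14). □

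**LEMMA 3.3.** *Let $k_0,\dots,k_m$ satisfy the first two conditions in (14). Put $\Omega=\overline{k(v)}$ and $\mathcal G_j=\operatorname{Gal}(\Omega/k_j(v))$. Then:*

(a) *$\mathcal G_j$ is normal in $\mathcal G_{j-1}$;*

(b) *suppose that $k(v)\subset k(\xi,s_1,\dots,s_r)\subset\Omega$, where the $s_i$ and the entries of $\xi$ are algebraically independent over $k$. If $k_m(v)$ contains every $\sqrt{s_i}$, then $m\ge r$.*

*Proof.* The group $\mathcal G_{j-1}$ fixes $k_{j-1}(t_j)$ and therefore preserves $k_j$. Restriction gives a continuous homomorphism

$$\mathcal G_{j-1}\longrightarrow\operatorname{Gal}\big(k_j/k_{j-1}(t_j)\big)\tag{15}$$

with kernel $\mathcal G_j$. This proves (a).

By Tsen's theorem, the group on the right of (15) has cohomological dimension at most one. So its closed abelian subgroups are procyclic [13, I.4.2 and II.3.3].

By Puiseux's theorem, the field $\overline{k(\xi)}((s_1))\cdots((s_r))$ has absolute Galois group $\widehat{\mathbb Z}^r$. Embed $\Omega$ in its algebraic closure, over $k(\xi,s_1,\dots,s_r)$. By restriction we obtain a closed abelian subgroup $H\subset\mathcal G_0$ that changes the signs of the $\sqrt{s_i}$ in all possible ways.

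By (15), each quotient $(H\cap\mathcal G_{j-1})/(H\cap\mathcal G_j)$ is procyclic. Thus $H/(H\cap\mathcal G_m)$ is topologically generated by $m$ elements. It maps onto $(\mathbb Z/2)^r$, because $\mathcal G_m$ fixes every $\sqrt{s_i}$. Hence $m\ge r$. □

**THEOREM 3.4.** *Consider chains of arbitrary rational processes (3). Their formulas may also involve finitely many free complex inputs $w$, such as random starting points. In that case "almost every" refers to the coefficients and $w$ jointly. Then:*

(a) *a chain that finds all roots of $z^{2n}+v_1z^{2n-2}+\dots+v_n$ has length at least $n$;*

(b) *a chain that finds a root of the general polynomial of degree $d\ge2$ has length at least $\lfloor d/2\rfloor$;*

(c) *for $d\ge5$, no chain with one level, of any length, finds a root of the general polynomial of degree $d$.*

*Proof.* Include $w$ among the coordinates of $v$. Choose $k$ to contain all constants of the chain and of its output formulas. Apply Lemma 3.2 to the set $E$ on which the chain succeeds. The coordinates of the resulting point $v$ are algebraically independent over $k$.

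(a) Write the roots as $\pm\sqrt{s_1},\dots,\pm\sqrt{s_n}$. They lie in $k_m(v)$, and Lemma 3.3(b) applies with $\xi=w$.

(b) The group $\mathcal G_0$ acts on the roots $x_1,\dots,x_d$ as $S_d$. By Lemma 3.3(a), the image of $\mathcal G_m$ is a subnormal subgroup of $S_d$, and it fixes the computed root.

A nontrivial subnormal subgroup of $S_d$ fixes no point. Indeed, it is $S_d$ or $A_d$, or else $d=4$ and it is contained in the normal four-group. Thus $k_m(v)$ contains all the roots.

Put $r=\lfloor d/2\rfloor$ and $s_i=(x_{2i-1}-x_{2i})^2$. Let $\xi$ consist of the sums $x_{2i-1}+x_{2i}$, the root $x_d$ if $d$ is odd, and $w$. Lemma 3.3(b) gives $m\ge r$.

(c) Take the $t_j$ from the last assertion of Lemma 3.2. The groups $\mathcal N_j=\operatorname{Gal}(\Omega/\overline{k(t_j)}(v))$ are normal in $\mathcal G_0$. Their intersection is normal and fixes a root, so it has trivial image in $S_d$.

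Suppose that the image of every $\mathcal N_j$ contained $A_d$. Since $A_d$ is perfect, so would the image of the iterated commutator $[\mathcal N_1,[\mathcal N_2,\dots]]$. This is impossible, because the commutator lies in the intersection.

Hence some $\mathcal N_j$ has trivial image, and $\overline{k(t_j)}(v)$ contains all the roots. Lemma 3.3(b), with $m=1$ and the $s_i$ of part (b), gives $1\ge\lfloor d/2\rfloor$. This is a contradiction. □

Theorem 2.5, Corollary 2.6 and Theorem 3.4 together prove (4) and (5). They also show that the least number of levels is exactly two for every $d\ge5$.

## 4. EXAMPLES

**EXAMPLE 4.1.** For the general polynomial of degree $d\ge6$, no tower in the sense of [4] exists. For chains, (5) gives the following bounds.

| $d$ | Processes necessary | Newton processes sufficient |
|---|---|---|
| 6 | 3 | 7 |
| 10 | 5 | 12 |
| 100 | 50 | 106 |

For the sextic, the chain consists of three radicals, three tests, and one process governed by Kantorovich's theorem. For all roots of the general even polynomial of degree $200$, the bounds are closer: $100$ processes are necessary and $109$ are sufficient.

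**EXAMPLE 4.2.** Apply (INKM) to the general polynomial of degree $d\ge4$. Let $x_0$ and the coefficients of the splitting $P=F+G$ be any formulas in the coefficients of $P$ and in free auxiliary inputs. This case is outside the scope of [10], but it is a chain of length one. By Theorem 3.4(b), it fails on a set of positive measure.

The conclusion persists if the method is restarted, with a new polynomial, splitting and frozen point computed rationally from the input and the earlier limits, as long as there are fewer than $\lfloor d/2\rfloor$ runs in all. On the other hand, Newton's method is the case $G=0$ of (2). So $d+O(\log d)$ runs on suitable auxiliary polynomials succeed almost everywhere.

**REMARK 4.3.** These results count limit processes in exact complex arithmetic. We give no bound on the degrees of the formulas and make no claim of practical efficiency. We do not know whether the logarithmic term in (4) can be removed, or where $m(d)$ lies within the factor of about two left open by (5).
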